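# The Optimal Stability Exponent for the Shannon-Equivalence of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nasser proved that, for fixed finite alphabets, the BRM metric induces the quotient topology on the space of Shannon-equivalent channels. We determine how far this result can be made quantitative. For channels with $n\ge2$ inputs and $m\ge2$ outputs, let $\kappa=\max\{2,\min\{2n-2,2m-3\}\}$. We construct pairs of channels that simulate each other with error $O(\gamma^\kappa)$ but cannot be made Shannon-equivalent by changing their transition probabilities by $o(\gamma)$. Conversely, two channels that simulate each other with error $\epsilon$ can always be made Shannon-equivalent by a change of $O(\epsilon^{1/\kappa})$. The implied constants depend on $n$ and $m$. Hence $1/\kappa$ is the optimal Hölder exponent of the quotient metric with respect to the BRM metric. For $n=m\ge3$ this exponent is $1/(2n-3)$. In that case we also show that comparing equivalent channels on arbitrary finite alphabets cannot give an exponent larger than $1/(2n-4)$.

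## I. Introduction

Shannon [1] ordered channels by the ability of one to simulate another through pre-processing, post-processing and shared randomness. This extends Blackwell's comparison of experiments [2], where only post-processing is allowed. Two channels that simulate each other exactly are called Shannon-equivalent. Raginsky's Shannon deficiency [3] measures the error of the best approximate simulation.

In [4], Nasser characterized the Shannon ordering by the values of blind randomized in the middle (BRM) games, and used these values to define the BRM metric. He showed that this metric is bounded by the total variation distance between channels. By a compactness argument, he deduced that it induces the quotient topology when the alphabets are fixed. Thus two channels that almost simulate each other are close to two exactly equivalent channels. The purpose of this paper is to find out how close. The Łojasiewicz inequality [5] gives a power law with an unspecified exponent. To our knowledge, no sharp exponent and no obstruction to a linear bound have been published.

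In [6], Zhang and Tepedelenlioğlu studied the exact case. Under three non-degeneracy assumptions, they showed that equivalent channels differ only by a relabeling of the symbols. One of the assumptions is that every input is needed to achieve capacity. We need the same conclusion on a ball of controlled radius around a nearly degenerate channel, and we obtain it by a different argument.

In [7], Balan and Tsoukanis considered a finite group acting orthogonally on a Euclidean space. They proved that any finite family of functions $v\mapsto\max_g\langle l,gv\rangle$ that separates the orbits is bi-Lipschitz for the quotient metric. The values of BRM games have this form, with a monoid in place of the group. Our examples show that the non-invertible elements change the answer.

In [8], Salzmann, Bergh and Datta asked when approximate fixed point equations of a channel can be made exact. They obtained positive results, several of them by clustering, a device that we also use. They also gave a classical example with two equations for which no bound polynomial in the dimension and the error holds. In their problem, the map must stay close to the given one. In ours, the simulations may be replaced by arbitrary new ones, and a lower bound has to exclude all of them.

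In this paper, we find the optimal exponent for all alphabet sizes $n,m\ge2$. The lower bound comes from a channel whose inputs and outputs are linked in a chain by perturbations of size $\gamma$. In an exact simulation, each link forces the next one. In an approximate simulation, an error can be passed back along the chain, and it shrinks by a factor of order $\gamma^2$ at each link. The upper bound shows that no channel has a worse exponent.

## II. Preliminaries

### A. Notations

We fix finite sets $\mathcal X$ and $\mathcal Y$ of sizes $n\ge2$ and $m\ge2$. The set of channels from $\mathcal X$ to $\mathcal Y$ is $\mathrm{DMC}_{\mathcal X,\mathcal Y}$. A channel $W$ has rows $W_x=W(\cdot|x)$ and columns $W^y=W(y|\cdot)$. It is *constant* if all its rows are equal. For a vector $v$ and a matrix $A$, we write
$$\|v\|=\frac12\sum_y|v(y)|,\qquad \|A\|=\max_x\|A_x\|.$$
We write $KW$ for $W$ followed by $K$, and $Kv$ for the image of a vector $v$ under $K$. The deterministic channel of a mapping $f$ is $D_f$.

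The letters $C$ and $c$ denote large and small positive constants. They depend only on $n$ and $m$, and may change from line to line.

### B. Operations and the Shannon ordering

A channel $W$ *contains* $W'$ if $W'=\mathbb E[D_gWD_f]$ for some random pair of mappings $(f,g)$ between the appropriate alphabets. Allowing channels in place of the mappings gives the same notion [1]. We write $W\sim W'$ if each contains the other. All constant channels are equivalent.

An *operation* is a pair $s=(f_s,g_s)\in\mathcal X^{\mathcal X}\times\mathcal Y^{\mathcal Y}$. It acts by $sA=D_{g_s}AD_{f_s}$. This action is linear and does not increase $\|\cdot\|$. The product $st=(f_t\circ f_s,\,g_s\circ g_t)$ satisfies $(st)A=s(tA)$. An invertible operation is a *relabeling*.

### C. Distances

Let $l$ be a probability distribution on a finite product $\mathcal U\times\mathcal V$. The optimal average payoff of the corresponding BRM game is
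$$\mathrm{val}(l,W)=\max_{f:\mathcal U\to\mathcal X,\ g:\mathcal Y\to\mathcal V}\ \frac1{|\mathcal U|}\sum_{u,y}W(y|f(u))\,l(u,g(y)).$$
For $W,W'\in\mathrm{DMC}_{\mathcal X,\mathcal Y}$ we consider four quantities.

- The *BRM metric* $d^{(s)}(W,W')$ is the supremum of $|\mathrm{val}(l,W)-\mathrm{val}(l,W')|$ over all $\mathcal U,\mathcal V$ and $l$.
- The *mutual deficiency* $\delta(W,W')$ is the least $\epsilon$ such that each of the two channels contains a channel within distance $\epsilon$ of the other.
- The *quotient metric* $d^{(q)}(W,W')$ is the infimum of $\sum_{i=1}^r\|A_i-B_i\|$ over all finite chains in $\mathrm{DMC}_{\mathcal X,\mathcal Y}$ with $W\sim A_1$, $B_i\sim A_{i+1}$ and $B_r\sim W'$.
- The *repair cost* $\sigma(W,W')$ is the infimum of $\|W-V\|+\|W'-V'\|$ over all $V\sim V'$ in $\mathrm{DMC}_{\mathcal X,\mathcal Y}$.

We use two results of Nasser. First, $W$ contains $W'$ if and only if $\mathrm{val}(l,W)\ge\mathrm{val}(l,W')$ for every $l$ [4, Theorem 2]. Second, $d^{(s)}(W,W')\le\|W-W'\|$ [4, Proposition 2].

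By its definition, $d^{(q)}$ is the largest metric on the equivalence classes that satisfies this last inequality. We have
$$d^{(s)}\le d^{(q)}\le\sigma\le1.\tag{1}$$
Moreover, if $\varphi$ is 1-Lipschitz and constant on equivalence classes, then $|\varphi(W)-\varphi(W')|\le d^{(q)}(W,W')$.

**Proposition 1.** *We have $d^{(s)}\le\delta\le nm\,d^{(s)}$.*

*Proof.* See Appendix A. ∎

### D. A transport lemma

The following is a quantitative form of the equality case in the data processing inequality.

**Lemma 1.** *Let $U$ be a channel with at most $n$ inputs and with output alphabet $\mathcal Y$. Write $U^y=\mu(y)\xi_y$, where $\mu(y)\ge0$ and $\xi_y$ is a probability vector. For every $K\in\mathrm{DMC}_{\mathcal Y,\mathcal Y}$,*
$$\sum_{y,y'}\mu(y)K(y'|y)\,\|\xi_y-\xi_{y'}\|\le2nm\,\|KU-U\|.$$

*Proof.* Fix $y'$. The seminorm $\phi(v)=\|v-(\sum_xv(x))\xi_{y'}\|$ is at most $2\|v\|$, and $\phi(U^y)=\mu(y)\|\xi_y-\xi_{y'}\|$. Since $\phi(U^{y'})=0$,
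$$\sum_y\big(1-K(y'|y)\big)\phi(U^y)\ge\sum_{y''\ne y'}\phi\big((KU)^{y''}\big)\ge\sum_y\phi(U^y)-2n\|KU-U\|.$$
Rearranging and summing over $y'$ gives the result. ∎

## III. The stability exponent

Throughout the paper,
$$\kappa=\max\big\{2,\ \min\{2n-2,\ 2m-3\}\big\}.$$

**Theorem 1.** *There is an absolute constant $A$ with the following property. For all $n,m\ge2$ and $0<\gamma\le(nm)^{-A}$, there exist $W,W'\in\mathrm{DMC}_{\mathcal X,\mathcal Y}$ such that*
$$\delta(W,W')\le(2m^3\gamma)^\kappa\qquad\text{and}\qquad d^{(q)}(W,W')\ge(nm)^{-A}\gamma.$$

**Theorem 2.** *For all $W,W'\in\mathrm{DMC}_{\mathcal X,\mathcal Y}$ we have $\sigma(W,W')\le C\,\delta(W,W')^{1/\kappa}$, where $C$ depends only on $n$ and $m$.*

These theorems are proved in Sections IV and V.

**Corollary 1.** *Fix $n,m\ge2$ and let $\beta>0$. The following conditions are equivalent:*

- *(a) $\beta\le1/\kappa$.*
- *(b) $\sigma$ is bounded by a constant multiple of $(d^{(s)})^\beta$.*
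- *(c) $d^{(q)}$ is bounded by a constant multiple of $(d^{(s)})^\beta$.*
- *(d) Every Lipschitz function on $\mathrm{DMC}_{\mathcal X,\mathcal Y}$ that is constant on equivalence classes is $\beta$-Hölder in the BRM metric.*

*Proof.* Theorem 2 and Proposition 1 show that (a) implies (b). By (1) and the remark following it, (b) implies (c) and (c) implies (d).

Now let $\beta>1/\kappa$. The functions in (d) that vanish on constant channels form a Banach space under the Lipschitz norm. For $W\not\sim W'$, the functional
$$\varphi\mapsto\frac{\varphi(W)-\varphi(W')}{d^{(s)}(W,W')^\beta}$$
has norm at least $d^{(q)}(W,W')/d^{(s)}(W,W')^\beta$. To see this, take $\varphi$ to be $d^{(q)}(\cdot,W')$ minus a constant. These norms are unbounded by Theorem 1 and Proposition 1. By the uniform boundedness principle, (d) fails. ∎

**Corollary 2.** *There is an absolute constant $B$ such that, for every $n=m\ge3$, some pair of channels satisfies $\delta(W,W')\le n^{-(2n-3)}$ and $\sigma(W,W')\ge n^{-B}$.*

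*Proof.* Take $\gamma=n^{-2A-5}$ in Theorem 1. ∎

## IV. Almost equivalent channels that are costly to repair

In this section, every $C$ and $1/c$ is bounded by a fixed power of $nm$, and $0<\gamma\le c$. We assume that $m\ge3$ until the last part of the proof of Theorem 1.

### A. The chain channel

Let $\mathcal Y=\{0,\dots,m-1\}$ and $k=\min\{n,m\}-2$. There are two cases.

- *Case I: $n\ge m$.* Put $L=k+1$. Here $k\ge1$ and $\kappa=2k+1$.
- *Case II: $n<m$.* Put $L=k+2$. Here $k\ge0$ and $\kappa=2k+2$.

In both cases $2\le L\le m-1$. Let $\alpha=m^{-3}$ and $q=\gamma/\alpha$. We may assume that $q\le1/16$. Let $Q$ be the uniform distribution on $\mathcal Y$, let $e_y$ be the unit vectors, and put $w_j=e_j-e_{j+1}$. Define $h\in\mathbb R^{\mathcal Y}$ by
$$h_1=\alpha+\gamma,\qquad h_y=\alpha\ \ (2\le y\le L),\qquad h_y=y\alpha\ \ (y>L),\qquad h_0=-\sum_{y\ge1}h_y.$$
Note that $h_y+\alpha\le|h_0|\le1/(2m)$ for every $y\ge1$.

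Let $T$ consist of $n-k$ equally spaced points of $[-1,1]$, including both endpoints. The channel $W$ has *frame inputs* $z_t$ for $t\in T$ and *chain inputs* $x_1,\dots,x_k$. Its rows are
$$W_{z_t}=Q+th+\gamma(1-t^2)w_0,\qquad W_{x_j}=Q+\gamma w_j.\tag{2}$$
We abbreviate $z_{\pm1}$ to $z_\pm$, so that $W_{z_\pm}=Q\pm h$. These are the only frame inputs unless $n>m$.

We need two ways of recognizing the rows of $W$. First, the ratio $W(0|z_-)/W(0|z_+)$ is at most 3, and it exceeds every other ratio $W(y|x)/W(y|x')$ by at least $c$. Choose $\lambda$ in the middle of this gap and put
$$G(v,v')=\sum_y\big(v(y)-\lambda v'(y)\big)_+.$$
The function $G$ is jointly convex, and it does not increase when one channel is applied to both arguments. Whenever $\|V-W\|\le\gamma$,
$$G(V_{z_-},V_{z_+})\ge c,\qquad G(V_x,V_{x'})=0\ \text{ for }(x,x')\ne(z_-,z_+).\tag{3}$$

Second, for $1\le j\le k$ put $\beta_j=(h_1+\dots+h_j)/|h_0|$ and
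$$\omega_j(v)=\beta_jv(0)+v(1)+\dots+v(j).$$
Then
$$\omega_j(h)=0,\qquad\omega_j(w_0)=\beta_j-1\le-\alpha,\qquad\omega_j(w_i)=\mathbf 1_{\{i=j\}}\ \text{ for }i\ge1.\tag{4}$$

### B. Rigidity

We say that $V$ is *rigid* if every random operation $u$ with $\mathbb E[uV]=V$ is almost surely the identity.

If $V$ is rigid, then every $V'\sim V$ in $\mathrm{DMC}_{\mathcal X,\mathcal Y}$ is a relabeling of $V$. Indeed, write $V'=\mathbb E[aV]$ and $V=\mathbb E[bV']$ with $a$ and $b$ independent. Then $ba$ is almost surely the identity, so $a$ is almost surely one fixed relabeling.

**Lemma 2.** *Every channel $V$ with $\|V-W\|\le c\gamma$ is rigid.*

*Proof.* Let $\mathbb E[uV]=V$, where $u=(f,g)$. Call an input $x$ *fixed* if $f(x)=x$ almost surely. Call an output $y$ *fixed* if $g^{-1}(y)=\{y\}$ almost surely. We have
$$G(V_{z_-},V_{z_+})\le\mathbb E\,G(V_{f(z_-)},V_{f(z_+)}),$$
so $z_-$ and $z_+$ are fixed by (3). We continue with two rules.

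*Rule 1. An output $y$ is fixed if, for each $y'\ne y$, some fixed input $x$ satisfies $|W(y|x)-W(y'|x)|\ge\gamma$.*

To see this, restrict $V$ to the fixed inputs. The restriction is invariant under $K=\mathbb E[D_g]$. By Lemma 1, $K$ moves mass only between proportional columns of the restriction. In every column of $W$, the entries at $z_+$ and $z_-$ add up to $2/m$. Proportional columns of the restriction therefore agree up to $C\|V-W\|$. For $c$ small, column $y$ is thus proportional to no other column.

*Rule 2. An input $x$ is fixed if it is the unique maximizer of $\omega(V_x)$ for a linear functional $\omega$ that involves only fixed outputs.*

This holds because $\omega(V_x)=\mathbb E\,\omega(V_{f(x)})$. In each application below, the coefficients of $\omega$ are at most $C$, and the maximum for $W$ is unique with a margin of at least $\gamma/n^2$. For $c$ small, the maximizer for $V$ is the same.

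Rule 1, applied with $z_+$, fixes the outputs $0$, $1$ and all $y>L$. Suppose that $0,\dots,j$ are fixed, where $1\le j\le k$. By (4), Rule 2 with $\omega_j$ fixes $x_j$. The row $W_{x_j}$ equals $1/m-\gamma$ at $j+1$ and is at least $1/m$ elsewhere, so Rule 1 fixes $j+1$. By induction, all chain inputs and the outputs $0,\dots,k+1$ are fixed. At most one output remains, so it is fixed as well.

Finally, suppose that $n>m$ and let $t_0\in T$. Put
$$\omega(v)=-\frac{\omega_1(v)}{1-\beta_1}+\frac{2\gamma t_0}{h_0}\,v(0).$$
Then $\omega(W_{z_t}-Q)$ is within $C\gamma^2$ of $\gamma\big(1+t_0^2-(t-t_0)^2\big)$, while $\omega(W_{x_j}-Q)\le0$. Rule 2 fixes $z_{t_0}$. ∎

### C. Approximate simulation

The next lemma shows that the last row of the chain can be changed at a very small cost.

**Lemma 3.** *Let $k\ge1$ and $0<\tau\le1/4$, and put $\tau_i=(4q^2)^{L-1-i}\tau$ for $1\le i\le L-1$. Let $\widetilde W$ be obtained from $W$ by adding $\theta h+\zeta_kw_k+\zeta_{k+1}w_{k+1}$ to the row of $x_k$, where the last term is absent in Case I. Assume that*
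$$0\le\theta\le\min\Big\{\frac12,\frac{\tau_k}{4q}\Big\},\qquad0\le\zeta_k\le\frac{\alpha\tau_k}4,\qquad|\zeta_{k+1}|\le\frac{\gamma\tau_{k+1}}2.$$
*Then $W$ contains a channel within distance $\gamma\tau_1$ of $\widetilde W$.*

*Proof.* The shared randomness consists of a state and an independent uniform sign $\nu$. The state is $i\in\{1,\dots,L-1\}$ with probability $\tau_i$. With the remaining probability, which is at least $1/2$, the state is *idle*.

In the idle state, the receiver keeps its output. In state $i$, it maps both $i$ and $i+1$ to $i$ if $\nu=+1$, and both to $i+1$ if $\nu=-1$. It keeps all other symbols. This transforms a distribution $v$ into
$$v-\tfrac12\langle v,w_i\rangle w_i+\tfrac\nu2\big(v(i)+v(i+1)\big)w_i.\tag{5}$$
If the input sent does not depend on $\nu$, the last term averages to zero. If the transmitter sends $z_{\pm\nu}$, the average of (5) is $Q\pm\alpha_iw_i$, where $\alpha_i=(h_i+h_{i+1})/2\ge\alpha$.

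Frame inputs are sent unchanged. We have $\langle W_{z_t},w_i\rangle=0$ for $2\le i\le L-1$, and $|\langle W_{z_t},w_1\rangle|\le2\gamma$. The error on these rows is therefore at most $\gamma\tau_1$.

We now simulate the row of each $x_j$ exactly. When $j<k$, read $\theta$ and all $\zeta_i$ as zero. When $j=k$, put $\zeta_{k-1}=0$. We will choose numbers $\lambda_i\in[-\tau_i,\tau_i]$. The transmitter behaves as follows:

- In state $i$, it sends $z_{\nu\,\mathrm{sgn}\lambda_i}$ with conditional probability $|\lambda_i|/\tau_i$.
- In the idle state, it sends $z_+$ with total probability $\theta$.
- In all other cases, it sends $x_j$.

The resulting distribution is
$$Q+\theta h+\gamma\Big(1-\theta-\sum_i|\lambda_i|\Big)w_j+\sum_i\Big(\alpha_i\lambda_i-\frac\gamma2(\tau_i-|\lambda_i|)\langle w_j,w_i\rangle\Big)w_i.\tag{6}$$
The inner product $\langle w_j,w_i\rangle$ is $2$ if $i=j$, is $-1$ if $|i-j|=1$, and is $0$ otherwise. Take $\lambda_i=0$ for $|i-j|>1$, and
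$$\lambda_i=-\frac{\gamma\tau_i-2\zeta_i}{2\alpha_i+\gamma}\quad(i=j\pm1),\qquad
\lambda_j=\frac{\zeta_j+\gamma\big(\theta+\tau_j+|\lambda_{j-1}|+|\lambda_{j+1}|\big)}{\alpha_j}.$$
Terms with an index outside $\{1,\dots,L-1\}$ are omitted. These choices are admissible, since $-q\tau_i\le\lambda_i\le0$ for $i=j\pm1$, and
$$0\le\lambda_j\le\frac{\zeta_j}\alpha+q\theta+q\tau_j+q^2\tau_{j-1}+q^2\tau_{j+1}\le\Big(\frac14+\frac14+q+q^2+\frac14\Big)\tau_j\le\tau_j.$$
Substituting them in (6) gives $\widetilde W_{x_j}$. ∎

### D. Proof of Theorem 1

*Case I.* Let $W'$ agree with $W$ except for the row
$$W'_{x_k}=W_{x_k}+q(W_{x_k}-W_{z_-})=W_{x_k}+qh+q\gamma w_k.$$
Since $W_{x_k}$ is a mixture of $W'_{x_k}$ and $W'_{z_-}$, the channel $W'$ contains $W$. Lemma 3 applies with $\tau=4q^2$, $\theta=q$ and $\zeta_k=q\gamma$. It gives
$$\delta(W,W')\le\gamma(2q)^{2k}\le(2m^3\gamma)^\kappa.$$

*Case II.* Let $W'_x=W_x-qW(k+2|x)\,w_{k+1}$ for every $x$. Replacing the output $k+2$ by $k+1$ with probability $q/(1+q)$ turns $W'$ into $W$, so $W'$ contains $W$.

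For the other direction, let $K$ replace $k+1$ by $k+2$ with probability $q$, so that $Kv=v-qv(k+1)w_{k+1}$. If $k=0$, then $\|KW-W'\|=q\gamma$.

If $k\ge1$, the columns $k+1$ and $k+2$ of $W$ differ only at $x_k$. Hence $W'=K\widetilde W$, where $\widetilde W$ is the channel of Lemma 3 with $\theta=\zeta_k=0$ and $\zeta_{k+1}=-q\gamma/(1-q)$. The lemma applies with $\tau=4q$. For every $k\ge0$ we obtain
$$\delta(W,W')\le2\gamma(2q)^{2k+1}\le(2m^3\gamma)^\kappa.$$

*The quotient distance in both cases.* We claim that $\|W'-sW\|\ge c\gamma$ for every relabeling $s$. Suppose that $\|W'-sW\|\le\gamma$. Then $\|W-sW\|\le C\gamma$. The entries $W(0|z_-)$ and $W(0|z_+)$ are the largest and the smallest in $W$, each with a margin of at least $c$. Therefore $s$ preserves $z_-$, $z_+$ and the output $0$.

In Case I, the sums of column $0$ in $W'$ and in $sW$ then differ by $q|h_0|\ge\gamma$. In Case II, the entries of column $k+2$ at $z_\pm$ add up to $2(1+q)/m$ in $W'$ and to $2/m$ in $sW$. This proves the claim.

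Now define
$$\varphi(V)=\min\Big\{c\gamma,\ \min_{s\text{ a relabeling}}\|V-sW\|\Big\}.$$
This function is 1-Lipschitz. If $\varphi(V)<c\gamma$, then Lemma 2 shows that the class of $V$ consists of its relabelings. Hence $\varphi$ is constant on classes, and
$$d^{(q)}(W,W')\ge\varphi(W')-\varphi(W)=c\gamma.$$

*Binary outputs.* It remains to treat $m=2$, where $\kappa=2$. For a channel $V$, let $p^+$ and $p^-$ be the largest and smallest values of $V(1|x)$. Put $a=p^+-p^-$ and $b=|p^++p^--1|$.

Passing to a contained channel cannot increase $a$, and it cannot decrease the smallest likelihood ratio. When $a>0$, that ratio is $(1-a-b)/(1+a-b)$. Therefore $\min\{a,b\}$ is constant on classes. It is also 2-Lipschitz.

Let $W(1|x)$ take exactly the two values $\frac12\pm\gamma$, and let $W'(1|x)=W(1|x)+\gamma$. The invariant equals $0$ at $W$ and $2\gamma$ at $W'$, so $d^{(q)}(W,W')\ge\gamma$. Overwriting the output of $W$ by $1$ with probability $2\gamma$ simulates $W'$ with error $2\gamma^2$. Overwriting the output of $W'$ by $0$ with the same probability simulates $W$ with error $4\gamma^2$. ∎

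## V. The matching upper bound

### A. Two notions of rank

We run one argument twice, with different measures of the size of an operation $s$.

- For the *output rank*, put $\mathrm{rk}\,s=|g_s(\mathcal Y)|$, $s^*=(\mathrm{id},g_s)$, $s^\circ=(f_s,\mathrm{id})$ and $N=m$.
- For the *input rank*, put $\mathrm{rk}\,s=|f_s(\mathcal X)|$, $s^*=(f_s,\mathrm{id})$, $s^\circ=(\mathrm{id},g_s)$ and $N=n$.

In both cases $s=s^\circ s^*$, every $s^\circ$ commutes with every $t^*$, and $\mathrm{rk}(st)\le\min\{\mathrm{rk}\,s,\mathrm{rk}\,t\}$. Let $M=n^nm^m$ be the number of operations.

Fix an arbitrary $W\in\mathrm{DMC}_{\mathcal X,\mathcal Y}$ and define
$$\epsilon_r=\mathrm{dist}\big(W,\ \mathrm{conv}\{sW:\mathrm{rk}\,s\le r\}\big).$$
Then $\epsilon_1\ge\dots\ge\epsilon_N=0$. For both ranks, $\epsilon_1$ is the distance from $W$ to the set of constant channels. We denote it by $\rho$.

We also define
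$$\psi(U,A)=\mathrm{dist}\big(A,\ \mathrm{conv}\{s^\circ U:s\text{ an operation}\}\big).$$
As a function of $A$, this is convex and 1-Lipschitz, and $\psi(U,s^\circ A)\le\psi(U,A)$. For the output rank, it is the largest distance from a row of $A$ to the convex hull of the rows of $U$. For the input rank, it is the minimum of $\|KU-A\|$ over channels $K$.

Put $H=1$ for the output rank and $H=\rho$ for the input rank. Then $\psi(sW,tW)\le H$ for all $s$ and $t$. For the input rank, this holds because $tW$ is within $\rho$ of a constant channel.

### B. Selecting an operation

When $\epsilon_r$ is much smaller than $\epsilon_{r-1}$, one operation of rank $r$ controls all accurate simulations of $W$ by itself.

**Lemma 4.** *Let $r\ge2$ and $\epsilon=\epsilon_{r-1}>0$, and assume that $\epsilon_r\le\epsilon/2$. There is an operation $s_0=s_0^*$ of rank $r$ with the following property. If $U=s_0W$ and $u$ is a random operation with $\|\mathbb E[uW]-W\|\le\eta$, then*
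$$\Pr[\mathrm{rk}(s_0u)<r]\le C\eta/\epsilon,\qquad\mathbb E\,\psi(U,s_0u^*W)\le CH\eta/\epsilon.$$

*Proof.* By separation, there is a linear functional $\ell$ of norm 1 such that $\ell(sW)\le\ell(W)-\epsilon$ whenever $\mathrm{rk}\,s<r$. Since $\epsilon_r\le\epsilon/2$, some $s$ of rank at most $r$ satisfies $\ell(sW)\ge\ell(W)-\epsilon/2$. Put $\beta=\epsilon/(4HM)$ and
$$\Phi(A)=\max_s\ell(s^\circ A)+\beta\sum_s\psi(sW,A).$$
At every channel $tW$, the second term lies in $[0,\epsilon/4]$. Choose $s_0=s_0^*$ to maximize $\Phi(s^*W)$ over all $s$ of rank at most $r$. Then
$$\Phi(s^*W)\le\Phi(U)-\frac\epsilon4\,\mathbf 1_{\{\mathrm{rk}\,s<r\}}\qquad\text{whenever }\mathrm{rk}\,s\le r.\tag{7}$$
In particular, $s_0$ has rank $r$.

Removing the term $s=s_0$ from the sum gives $\Phi_0=\Phi-\beta\psi(U,\cdot)$. This function is still convex. It is 2-Lipschitz, it satisfies $\Phi_0(s^\circ A)\le\Phi_0(A)$, and $\Phi_0(U)=\Phi(U)$. For $A=s_0u^*W$ we have $u^\circ A=s_0uW$. Hence
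$$\mathbb E\,\Phi_0(A)\ge\Phi_0\big(\mathbb E[s_0uW]\big)\ge\Phi(U)-2\eta.$$
Combining this with (7), we get
$$\frac\epsilon4\Pr[\mathrm{rk}(s_0u)<r]+\beta\,\mathbb E\,\psi(U,A)\le2\eta.\qquad∎$$

**Proposition 2.** *Let $\delta=\delta(W,W')>0$. Let $2\le r\le N$ be such that $\epsilon_{r-1}>0$, and put $p_r=(\epsilon_r+\delta)/\epsilon_{r-1}$. For either rank,*
$$\sigma(W,W')\le C\big(p_r+\sqrt{\rho\,p_r}\big).$$
*For the output rank and $r=2$, we have $\sigma(W,W')\le Cp_2$.*

*Proof.* See Appendix B. ∎

### C. Proof of Theorem 2

Write $\sigma=\sigma(W,W')$ and $\delta=\delta(W,W')$. If $\delta=0$, the channels are equivalent, so assume that $\delta>0$.

The channels $W$ and $W'$ are within $\rho$ and $\rho+\delta$ of constant channels. Hence $\sigma\le2\rho+\delta$. If $\rho\le\delta$, then $\sigma\le3\delta$ and we are done. Otherwise $\sigma\le3\rho$.

Let $R$ be the first index with $\epsilon_R\le\delta$, so that $2\le R\le N$. We have $p_r\le2\epsilon_r/\epsilon_{r-1}$ for $2\le r<R$, and $p_R\le2\delta/\epsilon_{R-1}$. Therefore
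$$\delta\ge2^{-N}\rho\prod_{r=2}^Rp_r.\tag{8}$$
Proposition 2 gives
$$p_r\ge c\min\{\sigma,\sigma^2/\rho\}\ge c\,\sigma^2/\rho.$$

Recall that $\rho\le1$ and $\sigma\le1$. For the input rank, (8) yields
$$\delta\ge c\rho\,(\sigma^2/\rho)^{R-1}\ge c\,\sigma^{2n-2}.$$
For the output rank we also have $p_2\ge c\sigma$, so
$$\delta\ge c\rho\,\sigma\,(\sigma^2/\rho)^{R-2}.$$
This is at least $c\sigma^2$ if $R=2$, and at least $c\sigma^{2m-3}$ if $R\ge3$. The better of the bounds for the two ranks is $\delta\ge c\sigma^\kappa$. ∎

## VI. Equivalent channels on larger alphabets

A Shannon-equivalence class has representatives on all sufficiently large alphabets. One may hope that almost equivalent channels have much closer representatives there. The next theorem shows that the exponent still tends to zero with the alphabet size.

**Theorem 3.** *Let $n=m\ge3$. For every sufficiently small $\gamma>0$, there exist $W,W'\in\mathrm{DMC}_{\mathcal X,\mathcal Y}$ with $\delta(W,W')\le C\gamma^{2n-4}$ and the following property. If $V\sim W$ and $V'\sim W'$ have the same finite input alphabet and the same finite output alphabet, then $\|V-V'\|\ge c\gamma$. The constants depend only on $n$.*

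*Proof.* Let $W$ be the channel (2). Obtain $W'$ by replacing the row of $x_k$ with $Q+(1+\vartheta)\gamma w_k$. Here $\vartheta\in(0,1)$ is a constant, small enough that $W'$ is rigid by Lemma 2. Since $Q$ is the average of the rows of $z_\pm$, the channel $W'$ contains $W$. Lemma 3, with $\tau=4q$, $\theta=0$ and $\zeta_k=\vartheta\gamma$, gives $\delta(W,W')\le C\gamma^{2k}=C\gamma^{2n-4}$.

Let $\eta=\|V-V'\|$. Write $V=\mathbb E[D_gWD_f]$ and $V'=\mathbb E[D_{g'}W'D_{f'}]$. Compose each of these simulations with an independent simulation in the opposite direction. By the rigidity of $W$ and $W'$, there are deterministic mappings $\pi,\pi'$ and $\iota$ such that $\pi\circ g$, $\pi'\circ g'$ and $f'\circ\iota$ are almost surely identities. Comparing $D_\pi V'D_\iota$ with $D_\pi VD_\iota$, we get
$$\|KW'-WR\|\le\eta,\qquad\text{where }K=\mathbb E[D_{\pi\circ g'}],\quad R=\mathbb E[D_{f\circ\iota}].\tag{9}$$

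The mapping $\pi'$ sends $V'_{\iota(z_\pm)}$ to $W_{z_\pm}$. Hence
$$G(W_{z_-},W_{z_+})-C\eta\le G(V_{\iota(z_-)},V_{\iota(z_+)})\le\mathbb E\,G(W_{f(\iota(z_-))},W_{f(\iota(z_+))}).$$
By (3), $R(z_\pm|z_\pm)\ge1-C\eta$. Then (9) gives $KQ=Q+O(\eta)$ and $Kh=h+O(\eta)$. Put $\epsilon=\eta/\gamma$. Lemma 1, applied to the two rows $Q\pm h$, shows that $Ke_y=e_y+O(\epsilon)$ for $y=0,1$.

Suppose that this estimate holds for all $y\le j$, where $1\le j\le k$. Since $KQ=Q+O(\eta)$, we have $K(y|j+1)=O(\epsilon)$ for $y\le j$. Thus $Kw_j$ and $w_j$ agree on the coordinates $0,\dots,j$ up to $O(\epsilon)$. The row of $x_j$ in (9) reads
$$(1+\vartheta\mathbf 1_{\{j=k\}})\,\gamma Kw_j=th+\gamma\sum_{i=1}^kr_iw_i+O(\eta),$$
where $r_i=R(x_i|x_j)$ and $t$ is a real number. Coordinate $0$ gives $t=O(\eta)$. Applying $\omega_j$ gives
$$r_j=1+\vartheta\mathbf 1_{\{j=k\}}+O(\epsilon).$$

If $j<k$, the other $r_i$ are therefore $O(\epsilon)$. Then $Kw_j=w_j+O(\epsilon)$, and the estimate extends to $y=j+1$. When we reach $j=k$, the inequality $r_k\le1$ gives $\vartheta=O(\epsilon)$. Hence $\eta\ge c\gamma$. ∎

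## VII. Discussion and open problems

For fixed alphabets, Corollary 1 gives the best possible Hölder form of the equality of the BRM and quotient topologies. Corollary 2 shows that no bound on the repair cost can be polynomial in both the simulation error and the alphabet size. Two questions are left open:

- The constant in our proof of Theorem 2 depends on the number of operations. We do not know whether it can be chosen polynomial in $n$ and $m$.
- When representatives on arbitrary finite alphabets are allowed, Theorem 3 only bounds the exponent from above. We have not determined its exact value.

## Appendix A: Proof of Proposition 1

If $W$ contains a channel $V$ with $\|V-W'\|\le\delta$, the two results quoted from [4] give
$$\mathrm{val}(l,W')\le\mathrm{val}(l,V)+\delta\le\mathrm{val}(l,W)+\delta.$$
By symmetry, $d^{(s)}\le\delta$.

For the other inequality, we follow the minimax argument of [4]. Let $V$ range over the channels of $\mathrm{DMC}_{\mathcal X,\mathcal Y}$ contained in $W$, and let $l$ range over the distributions on $\mathcal X\times\mathcal Y$. Then
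$$\min_V\max_{x,y}\,(W'-V)(y|x)=\max_l\big(\langle l,W'\rangle-n\,\mathrm{val}(l,W)\big)\le n\,d^{(s)}(W,W').$$
Moreover, $\|W'-V\|\le m\max_{x,y}(W'-V)(y|x)$. Exchanging $W$ and $W'$ completes the proof. ∎

## Appendix B: Proof of Proposition 2

Write $p=p_r$. Since $\sigma\le1$, we may assume that $p\le c$. Then Lemma 4 applies and provides $s_0$ and $U=s_0W$. We will find one channel $U_0$ such that both $W$ and $W'$ are close to channels equivalent to $U_0$.

### A. The common setting

Let $\widetilde W$ be either $W$ or $W'$. Take independent random operations $a_0,a,b$ with $\mathrm{rk}\,a_0\le r$ and
$$\|\mathbb E[a_0W]-W\|\le\epsilon_r,\qquad\|\mathbb E[aW]-\widetilde W\|\le\delta,\qquad\|\mathbb E[b\widetilde W]-W\|\le\delta.$$
When $\widetilde W=W$, take $a$ and $b$ to be the identity. The operation $t=aa_0$ has rank at most $r$. Since $\epsilon_{r-1}\le\rho$,
$$\|\mathbb E[tW]-\widetilde W\|\le\rho p,\qquad\|\mathbb E[btW]-W\|\le2\epsilon_{r-1}p\le2\rho p.\tag{10}$$
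Lemma 4 gives
$$\Pr[\mathrm{rk}(s_0bt)<r]\le Cp,\qquad\mathbb E\,\psi(U,s_0b^*t^*W)\le CHp.\tag{11}$$

Let $b_0$ be a most likely value of $b$. Conditioning on $b=b_0$ does not change the law of $t$, and it multiplies the expectation of a nonnegative variable by at most $M$. So (11) also holds with $b_0$ in place of $b$.

Call $t$ *good* if $\mathrm{rk}(s_0b_0t)=r$. This has probability at least $1-Cp>0$.

### B. The output rank

Write $s_0=(\mathrm{id},g_0)$. Put $\mathcal Z=g_0(\mathcal Y)$ and $\pi=g_0\circ g_{b_0}$. Let $P$ be the convex hull of the rows of $U$. Its diameter is at most $2\rho$.

If $t$ is good, then $\pi$ maps $g_t(\mathcal Y)$ bijectively onto $\mathcal Z$. Let $\chi_t$ be the inverse of this bijection, so that $(tW)_x=D_{\chi_t}D_\pi(tW)_x$. For other $t$, let $\chi_t:\mathcal Z\to\mathcal Y$ be any right inverse of $\pi$. Let $v_{t,x}$ be a point of $P$ nearest to $D_\pi(tW)_x$. By (10) and (11),
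$$\mathbb E\|v_{t,x}-D_\pi(tW)_x\|\le Cp,\qquad\big\|\widetilde W_x-\mathbb E[D_{\chi_t}v_{t,x}]\big\|\le Cp.\tag{12}$$

*Sharp rows.* Let $0<\tau\le c$. Call a row $v$ of $U$ *sharp* if some linear functional $l$ of norm at most 2 satisfies
$$l(v)-l(v')\ge\tau\|v-v'\|$$
for all rows $v'$. By convexity, the inequality then holds for all $v'\in P$.

Every point of $P$ is within $C\rho\tau$ of the convex hull of the sharp rows. Indeed, let $l_0$ have norm 1. Each pair of distinct rows defines a slab $\{l:|l(v-v')|<\tau\|v-v'\|\}$. By comparing volumes, these at most $n^2$ slabs do not cover the ball of radius $C\tau$ around $l_0$. Take $l$ in this ball and outside the slabs. The row $v$ that maximizes $l$ is sharp. For all $v'\in P$,
$$l_0(v'-v)\le(l_0-l)(v'-v)\le C\rho\tau.$$
The claim follows by separation.

*Sharp rows are almost reproduced.* For each sharp row $v$, fix an $x$ with $v=U_x$ and a functional $l$ as above. The variable $\Xi=l(v)-l((s_0btW)_x)$ has mean at most $Cp$ by (10). It is at least $-2\psi(U,s_0b^*t^*W)$. By (11), $\mathbb E|\Xi|\le Cp$.

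Put $\iota(v)=f_{b_0}(x)$, so that $(s_0b_0tW)_x=D_\pi(tW)_{\iota(v)}$. Conditioning on $b=b_0$, and using (12) and sharpness, we get
$$\mathbb E\|v-v_{t,\iota(v)}\|\le Cp/\tau.\tag{13}$$

*The repair.* For $\widetilde W=W$, the mapping $\iota$ is injective. For $\widetilde W=W'$, (13) shows that sharp rows with the same image under $\iota$ are within $Cp/\tau$ of each other. Keep one sharp row for each such image, and call the resulting set $S$. Both versions of $\iota$ are injective on $S$, and every point of $P$ is within $C(\rho\tau+p/\tau)$ of $\mathrm{conv}\,S$. Let $U_0$ be the channel whose rows are the elements of $S$.

For either choice of $\widetilde W$, put $v'_{t,x}=v$ if $x=\iota(v)$ with $v\in S$. For other $x$, let $v'_{t,x}$ be a point of $\mathrm{conv}\,S$ nearest to $v_{t,x}$. Define
$$\widetilde V_x=\mathbb E[D_{\chi_t}v'_{t,x}].$$
By construction, $U_0$ contains $\widetilde V$. Since $D_\pi\widetilde V_{\iota(v)}=v$ for $v\in S$, the channel $\widetilde V$ also contains $U_0$. By (12) and (13),
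$$\|\widetilde V-\widetilde W\|\le C(\rho\tau+p/\tau).$$
Taking $\tau=\min\{c,\sqrt{p/\rho}\}$ proves the first bound.

If $r=2$, then $P$ is a segment or a point. Its endpoints satisfy the sharpness inequality with $\tau=1$, and their convex hull is $P$. Using them as the sharp rows removes the term $\rho\tau$ and gives $\sigma\le Cp$.

### C. The input rank

Write $s_0=(f_0,\mathrm{id})$ and put $\tau=\sqrt{\rho p}\le1$. By (11), there are channels $K_{b,t}$ such that
$$\mathbb E\big\|K_{b,t}U-WD_{f_t\circ f_b\circ f_0}\big\|\le C\tau^2.\tag{14}$$
By (10) and (14), the channel $K=\mathbb E[D_{g_b}D_{g_t}K_{b,t}]$ satisfies $\|KU-U\|\le C\tau^2$.

*Clusters.* Write $U^y=\mu(y)\xi_y$ as in Lemma 1. Join $y$ and $y'$ when $\|\xi_y-\xi_{y'}\|\le\tau$. Let $\mathcal Z$ be the set of connected components, and let $\mathrm{cl}:\mathcal Y\to\mathcal Z$ be the projection. Put $\bar U=D_{\mathrm{cl}}U$.

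For $z\in\mathcal Z$, let $J(\cdot|z)$ be the distribution on $z$ proportional to $\mu$, or any distribution on $z$ if $\mu$ vanishes there. The vectors $\xi_y$ in one component are within $m\tau$ of each other, so
$$\|J\bar U-U\|\le C\tau.\tag{15}$$

*Clusters are almost preserved.* Draw $y$ from $U_x$ and $y'$ from $K(\cdot|y)$. Different components are more than $\tau$ apart, so Lemma 1 gives $\Pr[\mathrm{cl}(y')\ne\mathrm{cl}(y)]\le C\tau$. Put $\pi=\mathrm{cl}\circ g_{b_0}$ and $T_t=D_{g_t}K_{b_0,t}J$. Conditioning on $b=b_0$ and using (15), we obtain, for every $x$,
$$\mathbb E\sum_{z\in\mathcal Z}\bar U(z|x)\sum_{y:\,\pi(y)\ne z}T_t(y|z)\le C\tau.\tag{16}$$

*The repair.* For $\widetilde W=W$, the mapping $\pi$ is onto $\mathcal Z$. Let $\mathcal Z_0$ be its image for $\widetilde W=W'$. By (16), each row of $\bar U$ has mass at most $C\tau$ outside $\mathcal Z_0$. Move this mass to a fixed element of $\mathcal Z_0$. Then restrict the inputs to a set $\mathcal X_0$ of size $r$ on which $f_0$ is injective. Call the resulting channel $U_0$.

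Now take either choice of $\widetilde W$. For $z\in\mathcal Z_0$, obtain $T'_t(\cdot|z)$ from $T_t(\cdot|z)$ by moving all its mass outside $\pi^{-1}(z)$ to a point of $\pi^{-1}(z)$. Let $\iota$ be the restriction of $f_{b_0}\circ f_0$ to $\mathcal X_0$. By (14), (15) and (16),
$$\mathbb E\|T'_tU_0-(tW)D_\iota\|\le C\tau.\tag{17}$$

If $t$ is good, then $f_t\circ\iota$ is a bijection from $\mathcal X_0$ onto $f_t(\mathcal X)$. Put $\chi_t=(f_t\circ\iota)^{-1}\circ f_t$. Then $\chi_t\circ\iota$ is the identity, and $(tW)D_\iota D_{\chi_t}=tW$. For other $t$, let $\chi_t$ be any left inverse of $\iota$. Define
$$\widetilde V=\mathbb E[T'_tU_0D_{\chi_t}].$$
By construction, $U_0$ contains $\widetilde V$. Moreover, $D_\pi\widetilde VD_\iota=U_0$ up to unused output symbols, so $\widetilde V\sim U_0$. Finally, (10), (11) and (17) give $\|\widetilde V-\widetilde W\|\le C(p+\tau)$. ∎
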